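# Does the toy generalize? Quantization is approximately optimal for all worst-case two-stage linear-quadratic problems of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover and Sahai argued that Witsenhausen's counterexample is a useful toy because its approximate solution should guide the solution of larger problems. We confirm this for every linear system in which two controllers act once each, the disturbance (including the initial state) is adversarial with bounded energy, and the cost is quadratic. Linear maps together with a single lattice quantizer attain the optimal worst-case cost to within a factor that depends only on the dimension $D$ of the system. The factor is large, $\exp(\mathrm{poly}(D))$, but it is uniform over all system matrices and all vector lengths. Up to such a factor, the optimal cost is the value of a finite-dimensional problem: minimize the squared induced norm of a linear design that has a perfect link between the controllers, subject to one robust determinant inequality. We also exhibit a threshold that the original toy does not have, across which the optimal cost changes by an unbounded factor.

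## I. Introduction

In [1], Grover and Sahai answer two objections of Doyle to Witsenhausen's counterexample [2]. The first is that linear strategies become optimal once the controllers share a perfect link [3]. The second is that they also become optimal when expected cost is replaced by an induced norm [4]. The reply in [1] includes an adversarial formulation with bounded noise. There, quantization complemented by linear strategies comes within a factor $2\pi e$ of the optimum. But the standard that [1] sets for a toy is higher: the Gaussian channel earned its place because its solution carried over to much larger systems. Does the solution of the counterexample carry over to systems with arbitrary matrices?

So far, approximate optimality has been proved one family at a time. Building on [5], it is known for the Gaussian counterexample at all vector lengths [6], [7], for long vectors with a rate-limited external channel [8], and for scalar infinite-horizon plants with two controllers [9]. Each of these families has a few scalar parameters, and the proofs go through their regimes case by case. Recent work determines when affine laws are optimal in the original counterexample [10]. For general matrices, Gattami [11] shows that linear laws are optimal in the induced norm when control is sufficiently expensive. We know of no earlier approximation guarantee for general matrices in the regime where signaling pays.

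This paper gives one for all two-stage linear problems with quadratic cost and energy-bounded adversarial disturbance. The class allows coupled modes, noisy or partial observations at both controllers, arbitrary cross terms in the cost, and external channels with additive noise.

The answer is phrased in terms of Doyle's two objections. Give the controllers a perfect link, restrict them to linear laws, and minimize the induced norm. Impose just one constraint, a determinant inequality saying that the second controller could have recovered the message on the link from its own observation. Call the resulting value $\Gamma$. We prove that

$$\Gamma^2/\mu\;\le\;J_{opt}\;\le\;\mu\,\Gamma^2,\qquad \mu=\exp(\mathrm{poly}(D)),$$

and that the upper bound is achieved by replacing the link with a lattice quantizer.

The architecture has familiar ancestors: Costa's auxiliary variable [12], its lattice implementations [13], [14], and hybrid coding [15]. These ideas match the bits that are needed with the bits that are available, up to an additive constant (Lemma 4 below). For general matrices that is not enough. The surplus of bits can stay bounded while the cost ranges over many orders of magnitude, so losing a fraction of a bit can cost an unbounded factor (Theorem 4). Most of our work goes into a quantizer and a converse that lose no additive constant in this situation.

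The result has limits. The factor grows with the dimension, and each controller acts only once. We make no claim about expected costs, or about coordinatewise noise bounds at large vector lengths.

## II. Notation and problem statement

Fix a vector length $m\ge1$. A signal of dimension $k$ is a real $k\times m$ matrix $x$, and $|x|^2$ is the sum of its squared entries divided by $m$. System matrices act from the left, and $\|\cdot\|$ is the operator norm. Thus $|Mx|\le\|M\||x|$, and a square matrix $M$ multiplies volumes by $|\det M|^m$. The closed ball of radius $a$ about the origin is $\mathbb B(a)$. We write $[M;N]$ for $M$ stacked above $N$. Logarithms are natural.

### A. The adversarial two-stage problem

A *plant* consists of six arbitrary matrices, which define

$$
\begin{aligned}
y_1&=C_1\omega, & u_1&=\gamma_1(y_1),\\
y_2&=C_2\omega+C_3u_1, & u_2&=\gamma_2(y_2),\\
e&=E_0\omega+E_1u_1+E_2u_2 .
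\end{aligned}
$$

The disturbance $\omega$ collects the initial state and all noises. Let $D$ be the largest dimension of these signals. The optimal cost is

$$J_{opt}=\inf_{\gamma_1,\gamma_2}\ \sup_{|\omega|\le1}|e|^2,$$

and we write $\rho=\sqrt{J_{opt}}$. Our lower bound holds for arbitrary maps $\gamma_i$, and our upper bound uses Borel maps. Dilating a strategy to $a\gamma_i(\cdot/a)$ multiplies both the tolerated disturbance and the bound on $|e|$ by $a$.

### B. Linear designs with a redundant link

A *design* consists of an integer $0\le d\le\dim u_1+\dim u_2$ and matrices $F,U,X,L,W,K$. It describes the linear system

$$u_1=Fy_1+Uv,\qquad w=Xy_1+v,\qquad u_2=Ly_2+Ww. \tag{1}$$

Here $w$ is a $d$-dimensional message on a fictitious perfect link, and $v$ is a fictitious disturbance that will become the quantization error. The *gain* of the design is the operator norm of $(\omega,v)\mapsto e$.

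The matrix $K$ predicts the message from $y_2$, with error

$$w-Ky_2=\Theta v+\Xi\omega,\qquad \Theta=I-KC_3U,\quad \Xi=XC_1-K(C_2+C_3FC_1).$$

The design is *admissible* if

$$|\det(\Theta+\Xi\Delta)|\le1\quad\text{for every real matrix }\Delta\text{ with }\|\Delta\|\le1. \tag{2}$$

Let $\Gamma$ be the infimum of the gains of admissible designs. It does not depend on $m$.

Designs with $d=0$ are the linear strategies, and they count as admissible. In the counterexample, $y_1=x_0$, $y_2=x_0+u_1+z$ and $e=(ku_1,\;x_0+u_1-u_2)$. Quantization corresponds to the design $u_1=v$, $w=x_0+v$, $u_2=w$, $K=1$. Its prediction error is $-z$ and its gain is $k$.

## III. An upper bound on the cost

**Theorem 1.** *For every plant and every $m$, an admissible design of gain $g$ yields a strategy that uses no link and has cost at most $e^{cd^2}g^2$, where $c$ is an absolute constant. The strategy consists of linear maps and one rounding operation at each controller, both onto the same lattice.*

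*Proof.* Assume $d\ge1$, and put

$$\kappa=4^{d+1}\sqrt d,\qquad b=(2\kappa^2)^{-d},\qquad \lambda=2d\kappa/b.$$

A *fundamental domain* of a lattice is a set containing exactly one point of each coset. The following lemma lets us quantize without wasting volume.

**Lemma 1.** *Let $N$ be a $d\times d$ matrix with $|\det N|=1$. There are a lattice $\mathcal M\subset\mathbb R^{d\times m}$ and a Borel set $Q$ such that both $Q$ and $NQ$ are fundamental domains of $\mathcal M$. The set $Q$ lies between a convex body and its interior, and $\mathbb B(1/\kappa)\subset\operatorname{int}Q\subset Q\subset\mathbb B(\kappa)$.*

*Proof.* See Appendix A. ∎

We claim that $N$ can be chosen so that its set $Q$ satisfies

$$\lambda\Theta Q+\Xi\,\mathbb B(1)\subset\lambda NQ. \tag{3}$$

If $\Theta$ is invertible, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Theta^{-1}\Xi$. Aligning $\Delta$ with the singular vectors gives

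$$|\det\Theta|\prod_i(1+\sigma_i)\le\max_{\|\Delta\|\le1}|\det(\Theta+\Xi\Delta)|. \tag{4}$$

In particular, $\det(\Theta\Theta^T+\Xi\Xi^T)^{1/2}$ is at most the right side of (4). By continuity this last statement also holds for singular $\Theta$. By (2), the right side is at most $1$.

*Case 1: $|\det\Theta|\ge b/2$.* Put $\theta=|\det\Theta|^{1/d}\le 1$ and $N=\Theta/\theta$. By (4), $\theta^d(1+\sigma_1)\le1$, so

$$1-\theta\ge\frac{1-\theta^d}{d}\ge\frac{\sigma_1\theta^d}{d}\ge\frac{\kappa\sigma_1}{\lambda}.$$

The left side of (3) therefore lies in $\lambda N\big(\theta Q+(1-\theta)\mathbb B(1/\kappa)\big)$. By convexity this lies in $\lambda NQ$.

*Case 2: $|\det\Theta|<b/2$.* By the Cauchy–Binet formula, $\det(\Theta\Theta^T+\tau\Xi\Xi^T)$ is a polynomial in $\tau$ with nonnegative coefficients. Its value at $\tau=1$ is at most $1$. Hence

$$\det(\Theta\Theta^T+\lambda^{-2}\Xi\Xi^T)\le(\det\Theta)^2+\lambda^{-2}\le b^2.$$

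Choose a positive definite $N_0$ with $N_0^2\succeq\Theta\Theta^T+\lambda^{-2}\Xi\Xi^T$ and $\det N_0=b$. Then $N=2\kappa^2N_0$ has determinant $1$. The left side of (3) lies in $\lambda N_0\mathbb B(2\kappa)=\lambda N\mathbb B(1/\kappa)$. This proves (3).

The first controller finds the unique $w\in\lambda\mathcal M$ with $v:=w-Xy_1\in\lambda Q$, and applies $u_1=Fy_1+Uv$. The second controller finds the unique $\widehat w\in\lambda\mathcal M$ with $\widehat w-Ky_2\in\lambda NQ$, and applies $u_2=Ly_2+W\widehat w$.

By (3), $\widehat w=w$ whenever $|\omega|\le1$. So the signals obey (1), and $|e|\le(1+\lambda\kappa)g$. Finally, $\log(1+\lambda\kappa)$ is at most an absolute constant times $d^2$. ∎

## IV. A matching lower bound

**Theorem 2.** *There is a fixed polynomial $\Lambda$ such that $\Gamma\le e^{\Lambda(D)}\rho$ for every plant and every $m$.*

We first reduce to a normal form. We then prove a coarse pair of bounds for all plants in that form, and a sharp pair for special ones. Finally, we show that wherever the coarse pair is inconclusive, the plant is close to a special one.

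### A. A normal form and its perturbations

A plant is in *normal form* if $\omega=(x,z)$, the first controller sees $x$ and applies $u$, and the second sees $y$ and applies $\widehat u$, where

$$y=s+z,\qquad e=(u,\;t-\widehat u),\qquad
\begin{bmatrix}s\\t\end{bmatrix}=G\begin{bmatrix}x\\u\end{bmatrix},\qquad G=\begin{bmatrix}A&B\\S&T\end{bmatrix}.$$

The dimensions of $x,u,s,t$ are $n,p,q,r$, and we identify the plant with $G$.

**Lemma 2.** *If $\Gamma\le c\rho$ for all normal-form plants with $n,p,q,r\le D$, then $\Gamma\le(4c+3)\rho$ for all plants of dimension $D$.*

*Proof.* See Appendix B. ∎

Neither $\rho$ nor $\Gamma$ is affected by an invertible linear relabeling of an observation or a control, or by shifting $u_i$ by a linear function of $y_i$. Other changes are controlled as follows.

**Lemma 3.**

*(a) Replacing $\omega$ by $P\omega$, or $e$ by $Pe$, where $\|P\|,\|P^{-1}\|\le a$, changes $\rho$ and $\Gamma$ by a factor of at most $a^2$.*

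*(b) Adding $E\omega$ to $e$ changes $\rho$ and $\Gamma$ by at most $\|E\|$.*

*(c) In normal form, replace $B$ by $B+\Delta_0$. If $3\|\Delta_0\|\rho<1$, the new $\rho$ is at most $3\rho$. If $3\|\Delta_0\|\Gamma<1$, the new $\Gamma$ is at most $3\Gamma$.*

*(d) Deleting a zero row or column of $G$ does not increase $\rho$ and does not decrease $\Gamma$.*

*Proof.* Suppose a design satisfies (2) only for $\|\Delta\|\le1/a$, where $a\ge1$. Replacing $(U,W,X,K)$ by $(aU,aW,X/a,K/a)$ fixes $\Theta$ and divides $\Xi$ by $a$. The design becomes admissible, and its gain grows by a factor of at most $a$. This rescaling, together with dilation of strategies, proves (a). Part (b) is the triangle inequality.

In (c), the new plant is the old one with $z$ replaced by $z+\Delta_0u$. Dilate a nearly optimal strategy by $2$. Then $|\Delta_0u|\le1$, so the dilated strategy tolerates the modified disturbance.

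Next take an admissible design of gain $g$ with $3\|\Delta_0\|g\le1$, and note that $\|[F\ U]\|\le g$. In the new plant its gain is at most $4g/3$. For $\Delta=[\Delta_x;\Delta_z]$, the new matrix in (2) equals the old one evaluated at

$$\Delta+[\,0;\ \Delta_0(F\Delta_x+U)\,].$$

This has norm at most $1$ when $\|\Delta\|\le1/2$. Rescaling with $a=2$ proves (c).

For (d), restrict a strategy to the smaller plant, and pad a design for the smaller plant with zeros. ∎

We will use two consequences.

- Adding a matrix of norm at most $1$ to $A$ or to $T$ is an instance of (a) with $a=2$.
- The substitution
$$u'=u-Fx,\qquad t'=t-Ls-Ex,\qquad \widehat u'=\widehat u-Ly \tag{5}$$
gives a normal-form plant with $A'=A+BF$, $B'=B$ and $T'=T-LB$. Its output differs from $e$ by $(-Fx,\,Lz-Ex)$. By (b), $\rho$ and $\Gamma$ change by at most $\|F\|+\|L\|+\|E\|$.

Both converse arguments below use only one property of strategies. For any $\beta>2\rho$, dilation gives a strategy with $|e|\le\beta$ whenever $|x|,|z|\le1$. Write $u(x),s(x),t(x)$ for its signals. For $x,x'\in\mathbb B(1)$,

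$$|u(x)|\le\beta,\qquad\text{and}\qquad |s(x)-s(x')|\le1\ \Longrightarrow\ |t(x)-t(x')|\le2\beta. \tag{6}$$

The implication holds because the disturbances $(x,0)$ and $(x',\,s(x)-s(x'))$ produce the same $y$.

### B. Counting bits to within an additive constant

Let $\ell(M)=\frac12\log\det(I+MM^T)=\ell(M^T)$, and define

$$f(G)=\ell([A\ B])+\ell([B;T])-\ell(G).$$

This quantity measures the surplus of information available to the controllers at unit cost.

**Lemma 4.** *Let $n,p,q,r\le D$.*

*(a) If $\rho\le1$, then $f(G)\ge-20D$.*

*(b) If $f(G)\ge D$, then $\Gamma\le1$.*

*Proof.* (a) Let $M$ have $k$ rows. Take a maximal subset of $M\mathbb B(4)$ with mutual distances greater than $1/2$. The balls of radius $1/4$ around its points are disjoint and lie in $(I+MM^T)^{1/2}\mathbb B(8)$. So at most $32^{km}e^{m\ell(M)}$ balls of radius $1/2$ cover $M\mathbb B(4)$.

Use (6) with $\beta=3$. For any $(x,u)\in\mathbb B(1)$,

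$$G(x,u)=(s(x),t(x))+[B;T](u-u(x)).$$

Here $s(x)\in[A\ B]\mathbb B(4)$, and the last term lies in $[B;T]\mathbb B(4)$. Cover these two sets as above. Two points $(x,u)$ assigned to the same pair of balls have images under $G$ at distance at most $1+6+1=8$.

Thus $G\mathbb B(1)+\mathbb B(1)$ is covered by one ball of radius $9$ for each pair. This set contains $(I+GG^T)^{1/2}\mathbb B(1)$. Comparing volumes gives

$$f(G)\ge-(q+r)\log(9\cdot32^2)\ge-20D.$$

(b) Put $H=[B;T]$ and $R=(I+H^TH)^{-1}H^T$. Take $d=p+r$, $v=(v_1,v_2)$, and

$$u=v_1,\qquad w_1=v_1+R[A;S]x,\qquad w_2=v_2+(S-TR[A;S])x,\qquad \widehat u=Tw_1+w_2.$$

The choice of $w_1$ is Costa's [12]. We have $\widehat u=t+v_2$, so $e=(v_1,-v_2)$ and the gain is at most $1$.

To choose $K$, regard $(x,z,v)$ as a standard Gaussian vector and let $Ky=\mathbb E[w\mid y]$. Then

$$\det(\Theta\Theta^T+\Xi\Xi^T)=\det\operatorname{Cov}(w\mid y)=\det\operatorname{Cov}(\widehat u\mid y)\,\det\operatorname{Cov}(w_1\mid y,\widehat u).$$

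Since $(y,\widehat u)=G(x,v_1)+(z,v_2)$, the first factor is $e^{2\ell(G)-2\ell([A\ B])}$. The vector

$$w_1-R(y,\widehat u)=(I-RH)v_1-R(z,v_2)$$

has covariance $(I+H^TH)^{-1}$, so the second factor is at most $e^{-2\ell(H)}$.

Now $\Theta+\Xi\Delta=[\Theta\ \Xi][I;\Delta]$. For $\|\Delta\|\le1$, the Cauchy–Binet formula and the Cauchy–Schwarz inequality give $|\det(\Theta+\Xi\Delta)|\le e^{-f(G)}2^{d/2}\le1$. ∎

### C. Bounds with no additive loss

**Lemma 5.** *Suppose $A$ and $T$ are square and invertible, and write $S=-TMA$.*

*(a) If $\|T^{-1}\|\le1$, then*
$$\log|\det(I+BM)|\le32\,q\,\rho\,\big(\|A^{-1}B\|+\|BT^{-1}\|\big).$$

*(b) If $|\det(I+(B+\Delta)M)|\le1$ whenever $\|\Delta\|\le1/g$, then $\Gamma\le g$.*

*Proof.* (a) Put $\alpha_1=\|A^{-1}B\|$ and $\alpha_2=\|BT^{-1}\|$, and take a strategy satisfying (6). Whatever the control is,

$$(I+BM)Ax=s(x)-BT^{-1}t(x).$$

For $|x|\le1$, the point $s(x)$ lies in $\mathcal S=A\mathbb B(1+\beta\alpha_1)$.

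By Lemma 6 in Appendix A, we can tile $\mathbb R^{q\times m}$ by lattice translates $V_i$ of a convex cell $V$ with $\mathbb B(1/8)\subset V\subset\mathbb B(1/2)$. Shift the tiling by a uniformly random offset.

By (6), all $x\in\mathbb B(1)$ with $s(x)\in V_i$ have $t(x)$ within $2\beta$ of a single point. Put $\mathcal E=BT^{-1}\mathbb B(2\beta)$. Then $(I+BM)A\mathbb B(1)$ is covered by one translate of each set $(V_i\cap\mathcal S)+\mathcal E$. Its volume is therefore at most

$$\sum_i\operatorname{vol}\big((V_i+\mathcal E)\cap(\mathcal S+\mathcal E)\big).$$

The average of this sum over the offset is $\operatorname{vol}(\mathcal S+\mathcal E)\operatorname{vol}(V+\mathcal E)/\operatorname{vol}V$. Moreover,

$$\mathcal S+\mathcal E\subset A\mathbb B(1+3\beta\alpha_1),\qquad V+\mathcal E\subset(1+16\beta\alpha_2)V.$$

Hence $|\det(I+BM)|\le(1+3\beta\alpha_1)^q(1+16\beta\alpha_2)^q$. Take logarithms and let $\beta\downarrow2\rho$.

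(b) Take $u=gv$, $w=v-MAx/g$, $\widehat u=gTw$ and $K=-M/g$. Then $\widehat u=t$, so the gain is at most $g$. The prediction error is $(I+MB)v+Mz/g$. Condition (2) follows from the identity $\det(I+M\widetilde B)=\det(I+\widetilde BM)$. ∎

### D. Proof of Theorem 2

By Lemma 2, we may assume normal form. In this subsection, $O(a)$ denotes a number or matrix of norm at most $a$ times a fixed polynomial in $D$. We take $1/\varepsilon$ to be a sufficiently large polynomial in $D$, and put

$$\Lambda_1=21D/\varepsilon^2,\qquad \Lambda_0=3(D^2+1)\Lambda_1.$$

We assume $\rho<e^{-\Lambda_0}\Gamma$ and derive a contradiction.

After orthogonal changes of coordinates, $A$ and $T$ are rectangular diagonal with nonnegative entries. Let $a_i$ be the norm of row $i$ of $A$, and $\tau_j$ the norm of column $j$ of $T$.

*Step 1: choosing a scale.* Measuring $u$ and $t$ in units of $\delta$ gives the plant

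$$G_\delta=\begin{bmatrix}A&\delta B\\S/\delta&T\end{bmatrix},\qquad \rho(G_\delta)=\rho/\delta,\qquad\Gamma(G_\delta)=\Gamma/\delta.$$

For $\log\delta\in(\log\Gamma-\Lambda_0,\log\Gamma)$, Lemma 4 gives $-20D\le f(G_\delta)\le D$.

This interval has an open subinterval of length $3\Lambda_1$ that contains none of the at most $D^2$ points $-\log|B_{ij}|$. Apply the mean value theorem on its middle third, and rename the resulting $G_\delta$ as $G$. Since $e^{-\Lambda_1}\le\varepsilon$, we have

$$\rho\le\varepsilon,\qquad 1/\Gamma\le\varepsilon,\qquad \dot f:=\frac{d}{d\delta}f(G_\delta)\Big|_{\delta=1}\le\varepsilon^2,$$

and every $|B_{ij}|$ is either at most $\varepsilon$ or at least $1$.

*Step 2: what a small derivative means.* Let $\Omega=I+G^TG$, and let $\Omega_c$ be the matrix of the quadratic form $|u|^2+|t|^2$ in the variables $(x,u)$. Put $\Omega_\delta=\Omega+(\delta^{-2}-1)\Omega_c$. Then

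$$\ell(G_\delta)=p\log\delta+\tfrac12\log\det\Omega_\delta,\qquad \ell([\delta B;T])=p\log\delta+\tfrac12\log\det(\Omega_\delta)_{uu}.$$

Let $F_0=-\Omega_{uu}^{-1}\Omega_{ux}$ and $P=[I;F_0]$. The block inverse formula gives

$$\Omega^{-1}-(0\oplus\Omega_{uu}^{-1})=P(P^T\Omega P)^{-1}P^T.$$

Differentiating, we obtain

$$\dot f=\operatorname{tr}\big[B^T(I+AA^T+BB^T)^{-1}B\big]+\operatorname{tr}\big[(P^T\Omega P)^{-1}P^T\Omega_cP\big].$$

Both terms are nonnegative, so each is at most $\varepsilon^2$.

The first term gives $BB^T\preceq2\varepsilon^2(I+AA^T)$. The function $\delta\mapsto f(G_\delta)$ is unchanged by $(A,B,S,T)\mapsto(T^T,B^T,S^T,A^T)$, so also $B^TB\preceq2\varepsilon^2(I+T^TT)$. Comparing diagonal entries,

$$|B_{ij}|\ge1\quad\Longrightarrow\quad a_i,\tau_j>1\ \text{ and }\ |B_{ij}|\le2\varepsilon\min(a_i,\tau_j). \tag{7}$$

The second term gives $P^T\Omega_cP\preceq\varepsilon^2P^T\Omega P$. Hence, on the subspace $\mathcal G=\{u=F_0x\}$,

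$$|u|+|t|\le O(\varepsilon)(|x|+|s|). \tag{8}$$

*Step 3: reduction to the form of Lemma 5.* We make a fixed number of changes to the plant. By Lemma 3, each preserves the relations

$$\rho=O(\varepsilon),\qquad1/\Gamma=O(\varepsilon). \tag{9}$$

First, set to zero every $B_{ij}$ with $|B_{ij}|\le\varepsilon$. For $\Gamma$, use Lemma 3(c) on the reverse change. Also set to zero every $a_i\le1$ and every $\tau_j\le1$. These changes move $s$ by at most $|x|+O(\varepsilon)|u|$ and $t$ by at most $|u|$, so (8) survives.

By (7), the rows of $[A\ B]$ with $a_i=0$ and the columns of $[B;T]$ with $\tau_j=0$ now vanish. Delete them, and drop the corresponding components of $u$ from $\mathcal G$. We are left with $A=[A_1\ 0]$ and $T=[T_1;0]$, where $A_1,T_1$ are square and diagonal with diagonal entries greater than $1$. Put

$$c_{ij}=\frac1{a_i}+\frac1{\tau_j},\qquad h=\max_{i,j}c_{ij}|B_{ij}|.$$

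By (7), $h\le4\varepsilon$. Both $A_1^{-1}B$ and $BT_1^{-1}$ are $O(h)$.

By (8), there are matrices $Y,F,L,E$, all $O(\varepsilon)$, such that $u=Ys+Fx$ and $t=Ls+Ex$ on $\mathcal G$. Apply (5) with these $F,L,E$. With $^+$ denoting the pseudoinverse,

$$A'=A(I+A^+BF),\qquad T'=(I-LBT^+)T.$$

So changes of the coordinates of $x$ and $t$ by matrices $I+O(\varepsilon)$ restore $A$ and $T$. In the new variables, $\mathcal G$ is still a graph over $x$, and on it

$$u=Ys,\qquad t=0.$$

On $\mathcal G$ we have $(I-BY)s=Ax$. Since $A$ is onto, $I-BY$ is invertible. Thus $u=MAx$ on $\mathcal G$, and

$$S=-TMA,\qquad M=Y(I-BY)^{-1},\qquad I+BM=(I-BY)^{-1}.$$

The coordinates of $x$ outside $A_1$ and those of $t$ outside $T_1$ now correspond to zero columns and rows of $G$. Delete them, so that $A=A_1$ and $T=T_1$. If either matrix is empty, then $S=0$ and $\Gamma=0$, contradicting (9). Otherwise Lemma 5 applies.

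*Step 4: consequences of small $\rho$.* Put

$$\varphi=-\log|\det(I+BM)|=\log\left|\frac{\det A\,\det T}{\det G}\right|,\qquad \psi=\varphi+h/2.$$

Lemma 5(a) and (9) give $\varphi\ge-O(\varepsilon)h$. Hence $\psi\ge h/4\ge0$.

Now replace $B$ by $B+\Delta_0$, where $\Delta_0$ has a single nonzero entry $\pm1$ in position $(i,j)$. By Lemma 3(c), $\rho$ remains $O(\varepsilon)$. Since $Y=M(I+BM)^{-1}$,

$$\det(I+(B+\Delta_0)M)=\det(I+BM)\,(1\pm Y_{ji}).$$

With the appropriate sign, Lemma 5(a) gives

$$\log(1+|Y_{ji}|)\le\varphi+O(\varepsilon)(h+c_{ij}).$$

As $|Y_{ji}|\le1$, $\varphi\le\psi$ and $h\le4\psi$, it follows that

$$|Y_{ji}|\le O(\psi)+O(\varepsilon)c_{ij}\qquad\text{for all }i,j. \tag{10}$$

*Step 5: a design of bounded gain.* Return to the matrix $B$ of Step 3. By (10), we can choose a new $p\times q$ matrix $F=O(\varepsilon)$ with $Y_{ji}-c_{ij}F_{ji}=O(\psi)$ for all $i,j$.

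If $h>0$, pick one pair $(i,j)$ attaining $h$, and add $\operatorname{sign}B_{ij}$ to $F_{ji}$. At that pair $|B_{ij}|\ge1$, so $c_{ij}\le h=O(\psi)$. The matrix $Z=FA^{-1}+T^{-1}F$ has entries $Z_{ji}=c_{ij}F_{ji}$. Therefore

$$F=O(1),\qquad Y-Z=O(\psi),\qquad\operatorname{tr}(BZ)=h+O(\varepsilon)h.$$

Apply (5) with $u'=u-Fx$ and $t'=t+Fs$. The new plant $G'$ has $\det G'=\det G$, and its diagonal blocks

$$A'=A(I+A^{-1}BF),\qquad T'=(I+FBT^{-1})T$$

are invertible. Define $M'$ by $S'=-T'M'A'$, and put $\varphi'=-\log|\det(I+BM')|$ and $Y'=M'(I+BM')^{-1}$. Expanding the logarithms of the determinants,

$$\varphi'=\varphi+\operatorname{tr}(BZ)+O(h^2)=\varphi+h+O(\varepsilon)h\ge\psi.$$

The matrix $Y'$ is characterized by $u'=Y's$ on the subspace $t'=0$. In the plant $G$, every pair $(x,u)$ satisfies

$$u=Ys+(I-YB)T^{-1}t,\qquad x=A^{-1}(s-Bu).$$

Setting $t=-Fs$ gives

$$Y'=(I+FA^{-1}B)(Y-T^{-1}F+YBT^{-1}F)-FA^{-1}=Y-Z+O(h)=O(\psi).$$

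Consequently, for a suitable $g=O(1)$ and all $\|\Delta\|\le1/g$,

$$|\det(I+(B+\Delta)M')|=e^{-\varphi'}|\det(I+\Delta Y')|\le\exp\big(-\psi+q\|Y'\|/g\big)\le1.$$

This includes the case $\psi=0$, in which $Y'=0$.

Lemma 5(b) gives $\Gamma(G')=O(1)$. Undoing (5) gives $\Gamma(G)=O(1)$. This contradicts (9) when $1/\varepsilon$ is a large enough polynomial in $D$.

Thus $\Gamma\le e^{\Lambda_0}\rho$ in normal form, and Lemma 2 completes the proof. ∎

## V. What quantization achieves

### A. One lattice quantizer is approximately optimal

**Theorem 3.** *There is a factor $\mu=\exp(\mathrm{poly}(D))$ such that, for every plant of Section II-A and every vector length $m$,*

$$\Gamma^2/\mu\le J_{opt}\le J_{lattice}\le\mu\,\Gamma^2,$$

*where $J_{lattice}$ is the infimum of the costs of the strategies of Theorem 1. In particular, $J_{lattice}\le\mu^2J_{opt}$.*

*Proof.* Combine Theorems 1 and 2, using $d\le2D$. ∎

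At vector length one, the choice of norms does not matter.

**Corollary 1.** *Let $m=1$. Let the disturbance range over any origin-symmetric convex body, and let the cost be any norm of $e$. Then linear maps with one lattice quantizer achieve the optimal worst-case cost to within a factor depending only on $D$.*

*Proof.* By John's theorem [19], every origin-symmetric convex body in $\mathbb R^k$ lies between an ellipsoid and its dilate by $\sqrt k$. Apply this to the disturbance set and to the unit ball of the cost. Then use Theorem 3 for the ellipsoids, and dilate the resulting strategy. ∎

*Remark.* For fixed dimensions, the statement $\Gamma<g$ is a first-order formula in finitely many real variables. By the Tarski–Seidenberg theorem, it is decided by the signs of a fixed finite list of polynomials in $g$ and the entries of the plant.

### B. The optimal cost can change by an unbounded factor across a threshold

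**Theorem 4.** *Fix $\alpha>0$, and consider the normal-form plant*

$$y=\sigma x+u+z,\qquad t=\sigma(u+\alpha\sigma x).$$

*As $\sigma\to\infty$, the best linear strategy has cost of order $\sigma^2$. The optimal cost is bounded if $\alpha<2$, of order $\sigma$ if $\alpha=2$, and of order $\sigma^2$ if $\alpha>2$. All implied constants depend only on $\alpha$.*

*Proof.* The linear strategy $u=-\alpha\sigma x$, $\widehat u=0$ has cost $\alpha^2\sigma^2$. Conversely, suppose $u=Fx$, $\widehat u=Ly$ has cost $g^2$. Then $|F|$, $|L|$ and $|\alpha\sigma^2+\sigma F-L(\sigma+F)|$ are all at most $g$. So $\alpha\sigma^2\le2\sigma g+g^2+g$, and $g$ is at least of order $\sigma$.

In Lemma 5 we have $A=T=\sigma$, $B=1$ and $M=-\alpha$.

*Case 1: $\alpha<2$.* Lemma 5(b) gives $\Gamma\le\alpha/(1-|1-\alpha|)$, whatever the nonzero values of $A$ and $T$. Now apply Theorem 1.

*Case 2: $\alpha>2$.* Lemma 5(a) gives $\rho\ge\sigma\log(\alpha-1)/64$.

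*Case 3: $\alpha=2$.* The substitution $u'=u-\sqrt\sigma\,x$ changes $-M$ to $2-1/(\sqrt\sigma+1)$. By Case 1 and (5), $\Gamma\le3\sqrt\sigma+2$.

For the lower bound, put $\bar\rho=\max(\rho,1)$ and increase $B$ by $1/(4\bar\rho)$. Lemmas 3(c) and 5(a) give

$$\frac1{4\bar\rho}\le\log\Big(1+\frac1{2\bar\rho}\Big)\le\frac{240\bar\rho}{\sigma}.$$

Hence $\bar\rho^{\,2}\ge\sigma/960$. ∎

Near $\alpha=2$, the surplus $f(G_\delta)$ stays bounded over the whole range $1\le\delta\le\sigma$. An argument that loses a fixed number of bits therefore cannot separate the three cases.

## Appendix A. A tile that survives a volume-preserving map

The first lemma uses the greedy argument of Rogers [16].

**Lemma 6.** *Every finite-dimensional Euclidean space has a lattice whose Voronoi cell contains $\mathbb B(1)$ and lies in $\mathbb B(4)$.*

*Proof.* Among full-rank lattices with no nonzero vector shorter than $2$, choose one, $\mathcal L$, that is maximal under inclusion. It exists because each enlargement at least halves the covolume, which is bounded below.

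If $x\in\frac12\mathcal L\setminus\mathcal L$, then $\mathcal L\cup(\mathcal L+x)$ is a larger lattice, so $x$ is within distance $2$ of $\mathcal L$. The covering radius $R$ therefore satisfies $R\le R/2+2$. ∎

The second lemma is a quantitative relative of Sourour's factorization theorem [17]. Equalizing pivots is also the idea behind the geometric mean decomposition [18]. Here we need a similarity whose condition number is bounded independently of the matrix.

**Lemma 7.** *If $N$ is a real $d\times d$ matrix with $|\det N|=1$, then $N=PR_1R_2P^{-1}$, where $\|P\|,\|P^{-1}\|\le4^d$, the matrix $R_1$ is lower triangular, $R_2$ is upper triangular, and all their diagonal entries are $\pm1$.*

*Proof.* The case $d=1$ is trivial. For $d\ge2$, let $\sigma$ be the maximum of $b^TNa$ over orthonormal pairs $(a,b)$, and fix a maximizing pair. Then $Na=\nu a+\sigma b$, where $\nu=a^TNa$.

For any unit vector $b'\perp a$, the orthonormal pair $(a\pm b')/\sqrt2$, taken in both orders, shows that $|b'^TNb'-\nu|\le2\sigma$. Hence $|(N-\nu I)b'|\le\sqrt5\,\sigma$, and so $\|N-\nu I\|\le3\sigma$.

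The singular values of $N$ have product $1$ and lie within $3\sigma$ of $|\nu|$. Thus $\big||\nu|-1\big|\le3\sigma$, and there is a $\theta$ with $|\theta|\le3$ and $\nu+\theta\sigma=\pm1$.

Let $P_1=(I-\theta ab^T)P_0$, where $P_0$ is orthogonal with first column $a$. Then $\|P_1\|,\|P_1^{-1}\|\le4$, and the $(1,1)$ entry of $P_1^{-1}NP_1$ is $(a+\theta b)^TNa=\pm1$.

The Schur complement of that entry has determinant $\pm1$. Conjugating the whole matrix by $1\oplus P'$ conjugates the Schur complement by $P'$. Induction finishes the proof. ∎

*Proof of Lemma 1.* Take $\mathcal L\subset\mathbb R^m$ from Lemma 6. Remove boundary points from its Voronoi cell to obtain a Borel fundamental domain $V$. Let $\mathcal L^d$ and $V^d$ be the sets of $d\times m$ matrices with rows in $\mathcal L$ and $V$, respectively.

If $R$ is triangular with diagonal entries $\pm1$, then $V^d$ is a fundamental domain of $R\mathcal L^d$. To see this, reduce the rows one at a time in the triangular order.

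With the factorization of Lemma 7, put

$$\mathcal M=PR_1\mathcal L^d,\qquad Q=PV^d.$$

Taking $R=R_1$ shows that $Q$ is a fundamental domain of $\mathcal M$. Taking $R=R_2^{-1}$ and applying $PR_1R_2$ shows that $NQ=PR_1R_2V^d$ is one too.

Finally, $V^d$ contains the open unit ball and lies in $\mathbb B(4\sqrt d)$. This gives the stated bounds on $Q$. ∎

## Appendix B. Reduction to normal form

*Proof of Lemma 2.* Split $\omega$ orthogonally as $(x,z,\omega_0)$, where $x$ lies in the row space of $C_1$ and $\omega_0$ lies in the kernel of $[C_1;C_2]$.

Split $e$ orthogonally into three parts: the part orthogonal to the range of $[E_1\ E_2]$, the part in that range orthogonal to the range of $E_2$, and the part in the range of $E_2$.

Relabel observations and controls, discarding the kernel of $E_2$. We may then assume that:

- $y_1=x$;
- $z$ enters $y_2$ through $N=[I;0]$;
- $u_1$ enters the second part of $e$ through $R=[I\ 0]$;
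- $u_2$ enters the third part through $-I$.

Shift $u_1$ by a linear function of $x$ to remove $x$ from the second part, and call the result $u$. Write $y_2=Ax+Bu+Nz$. In the third part, substitute $z=N^T(y_2-Ax-Bu)$ and absorb the term in $y_2$ into the second control. This gives

$$e=(0,\;Ru,\;Sx+Tu-\widehat u)+\big(E'_0\omega,\;E'_1(z,\omega_0),\;E'_2\omega_0\big).$$

Clearly $\|E'_0\|\le\rho$. The disturbances $\pm(0,z,\omega_0)$ produce the same $u$, so $\|E'_1\|\le\rho$. The disturbances $\pm(0,0,\omega_0)$ produce the same $u$ and $\widehat u$, so $\|E'_2\|\le\rho$.

Drop the second summand, and denote the values of the resulting plant by $\rho_1,\Gamma_1$. By Lemma 3(b), $\rho_1\le4\rho$ and $\Gamma\le\Gamma_1+3\rho$. It remains to show that $\Gamma_1\le c\rho_1$.

The plant is now in normal form, except that $y_2$ may have noiseless coordinates $y^0$, and $u$ may have unpenalized coordinates $u^0$. Adding noise to $y^0$ or a penalty on $u^0$ cannot decrease $\Gamma_1$.

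*Case 1: $u$ affects $y^0$.* Add noise with coefficient $\eta$ to $y^0$, penalize $u^0$ with weight $1$, and normalize. Fix $\delta>0$, and let $G_\delta$ be as in Step 1 of Section IV-D. Fischer's determinant inequality gives

$$f(G_\delta)\ge\ell([\delta B;T])-\ell([S/\delta\ \ T]).$$

The right side tends to infinity as $\eta\to0$. By Lemma 4(b), $\Gamma_1\le\delta$. Hence $\Gamma_1=0$.

*Case 2: $u^0$ affects $y_2$.* Add unit noise to $y^0$, penalize $u^0$ with weight $\eta$, and normalize. Now

$$f(G_\delta)\ge\ell([A\ \ \delta B])-\ell([A;S/\delta])\to\infty\quad\text{as }\eta\to0,$$

and again $\Gamma_1=0$.

*Case 3: neither holds.* Then $y^0$ reveals exactly an orthogonal component $x_c$ of $x$. The control $u^0$ can set an orthogonal component $t_c$ of $t=Sx+Tu$ freely, and has no other effect. Let $G$ be the normal-form plant obtained by deleting $x_c,y^0,u^0$ and $t_c$. Restricting a strategy to $x_c=0$ shows that $\rho(G)\le\rho_1$.

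Any admissible design for $G$ extends to the larger plant with the same gain. The second controller computes $x_c$ and compensates for it linearly, while the first uses $u^0$ to make $t_c=0$. Therefore $\Gamma_1\le\Gamma(G)\le c\rho_1$. ∎
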